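\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[teor]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathsf E}
\newcommand{\be}{\beta}
\newcommand{\ve}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\mb}{\mathbf m}
\newcommand{\nb}{\mathbf n}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\mF}{\mathcal F}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\nuP}{\nu_{\mathrm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Proliferation of TAP solutions]{On the proliferation of TAP solutions beyond the de Almeida--Thouless line.}
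\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At every temperature and external field strictly beyond the de Almeida--Thouless line, the TAP equations of the SK model have, with high probability, exponentially many exact solutions which satisfy Plefka's criterion and whose fields are distributed almost as in equilibrium. Strictly inside the de Almeida--Thouless region, the number of such solutions is subexponential. Beyond the line we construct, at free energy about $\ve$ below the Parisi value, at least $\exp\{N(\zeta_*/2-o(1))\ve\}$ solutions as $\ve\downarrow0$, where $\zeta_*$ is the breaking point of the Parisi measure. Almost all pairs of them have the same overlap, as in a Random Energy Model. We do not prove a matching upper bound.
\end{abstract}

\maketitle

\section{Introduction}

The cavity method \cite{MPV} describes the spin glass phase of the Sherrington--Kirkpatrick (SK) model as a large population of solutions of the Thouless--Anderson--Palmer (TAP) equations \cite{TAP}. Kistler, Schmidt and Sebastiani \cite{KSS}, see also \cite{SS}, turn this picture into a solvable model. They write the free energy of a solution as a nonlinear functional of the empirical measure of its fields. They then postulate that there are $2^{\Theta N}$ relevant solutions, arranged as in Derrida's Random Energy Model (REM) \cite{D}. The existence of the population and its geometry are both assumptions, and $\Theta$ is left open. We show here that such a population exists in the SK model itself, and we locate the place where it appears.

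That place is the de Almeida--Thouless (AT) line \cite{AT}. Everywhere beyond it, in zero and in nonzero field, the number of exact solutions close to equilibrium is exponentially large with high probability. Strictly inside the AT region it is not (Theorem \ref{teo1}). The solutions we construct form a REM-like cluster at the last level of the Parisi hierarchy. We compute its size, its free energy and its margin in Plefka's criterion to leading order (Theorem \ref{teo2}).

The counting of TAP solutions begins with the annealed computation of Bray and Moore \cite{BM}. For non-rigorous quenched computations see \cite{MLC,DL}. On the rigorous side, \cite{FMM,BCG} analyse the determinant in the Bray--Moore formula, and \cite{Bo1} gives annealed lower bounds for the generalized TAP free energy. The works \cite{Bo2,Pei} construct critical points of the latter on the rare event of an upper deviation of the free energy. For typical disorder, \emph{approximate} solutions come from Bolthausen's iteration in the AT region \cite{Bol}, and from the Gibbs measure \cite{AJ,CPS} or from incremental message passing \cite{Mon,Sel} beyond it. Approximate equilibrium solutions in the spin glass phase are marginally stable, so the implicit function theorem does not turn them into exact ones. None of these works bounds the typical number of exact solutions of the SK model from below.

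Our approach is the following. We follow Parisi's solution by incremental message passing and stop shortly before its last level. Along the remaining stretch we replace Parisi's law of the fields by an almost Gaussian law with the same conditional means. This replacement has three effects: it lowers the free energy, it creates a positive complexity, and it makes Plefka's criterion strict. A conditional second moment argument, in the tradition of \cite{DS}, then produces the solutions. The main external input is Lopatto's description of the Parisi measure \cite{L1,L2,L3}.

Section \ref{sec2} recalls the TAP equations and the Parisi theory. Section \ref{sec3} states the results and the three propositions on which they rest. Section \ref{sec4} contains the proofs, and the Appendix collects some facts on random matrices.

\section{SK, TAP, and Parisi.}\label{sec2}

Fix $\be>0$ and $h\in\R$. Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent centered Gaussian entries of variance $1/N$ above it. The SK Hamiltonian is $\sum_{i<j}J_{ij}\sigma_i\sigma_j$. We write $m=m(x)=\tanh x$, and $m',m'',\dots$ for its derivatives. For $x\in\R^N$ put $\mb=(\tanh x_i)_i$, $q(x)=|\mb|^2/N$ and $l_x=N^{-1}\sum_i\delta_{x_i}$. A \emph{TAP solution} is a zero of
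\begin{equation}\label{tap}
T(x)=x-h\mathbf 1+\be^2(1-q(x))\,\mb-\be J\mb .
\end{equation}
The TAP free energy of a solution, including the entropy $\log 2$, is \cite{KSS}
\begin{equation}\label{ftap}
f_{\rm TAP}(x)=\frac{\be^2}4\big(1-q(x)^2\big)+\int f\,dl_x,\qquad f=\log(2\cosh x)-\tfrac12(x-h)m .
\end{equation}
Plefka's criterion \cite{Pl} requires the positivity of the margin $\kappa(x)=1-\be^2\int m'^2\,dl_x$.

Let $\zeta$ be the Parisi measure, $\zeta_s=\zeta([0,s])$, and let $q_-\le q_+<1$ be the extreme points of its support. Let
\[
\Phi_s+\tfrac{\be^2}2\big(\Phi_{xx}+\zeta_s\Phi_x^2\big)=0,\quad \Phi(1,x)=\log\cosh x,\qquad dX_s=\be^2\zeta_s\Phi_x(s,X_s)\,ds+\be\,dB_s,\quad X_0=h .
\]
The limiting free energy is $F=\log2+\Phi(0,h)-\frac{\be^2}2\int_0^1s\zeta_s\,ds$ \cite{Tal}. We call $\nuP=\mathrm{Law}(X_{q_+})$ the \emph{equilibrium law} of the fields. Put $M_s=\Phi_x(s,X_s)$, $U_s=\Phi_{xx}(s,X_s)$ and $\Gamma(s)=\EE M_s^2$. The following facts are standard \cite{AC,JT}. The $x$-derivatives of $\Phi$ are bounded, and Lipschitz in $s$. One has $\Gamma(s)=s$ on the support of $\zeta$, and
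\begin{equation}\label{ito}
\begin{gathered}
dM=\be U\,dB,\qquad dU=-\be^2\zeta_sU^2ds+\be\Phi_{xxx}\,dB,\\
\Gamma'=\be^2\EE U^2,\qquad \Gamma''=\be^4\EE[\Phi_{xxx}^2-2\zeta_sU^3]\quad\text{a.e.}
\end{gathered}
\end{equation}
For $s\ge q_+$ one has $\Phi(s,x)=\log\cosh x+\frac{\be^2}2(1-s)$, so that $M_s=\tanh X_s$.

Let $g$ be a standard Gaussian. For $h\ne0$ let $q_{\rm RS}$ be the unique solution of $q=\EE\tanh^2(h+\be\sqrt q\,g)$, and for $h=0$ let $q_{\rm RS}=0$. The AT line is $\{\alpha=1\}$, where
\[
\alpha=\be^2\,\EE\cosh^{-4}(h+\be\sqrt{q_{\rm RS}}\,g).
\]
We use two known results.
\begin{itemize}
\item[P1)] If $\alpha<1$, then $\zeta=\delta_{q_{\rm RS}}$. See \cite{L1} for $h\neq0$; the case $h=0$ is classical.
\item[P2)] If $\alpha>1$, then $\zeta$ is not a point mass \cite{Ton}, its support is the interval $[q_-,q_+]$, and it has an atom at $q_+$. See Theorem 1.1 of \cite{L2} for $h=0$ and of \cite{L3} for $h\ne0$.
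\end{itemize}

Assume $\alpha>1$ for the rest of this section. The \emph{breaking point} $\zeta_*=\zeta([0,q_+))$ lies in $(0,1)$. Set
\[
A=\int m'^3\,d\nuP,\qquad A'=\int m'^3(1+3m^2)\,d\nuP .
\]
On $[q_-,q_+]$ we have $\Gamma'=1$, and $\Gamma$ is convex on $[0,q_-]$. Hence $\Gamma(s)\ge s$ on $[0,q_+]$, and \eqref{ito} gives
\begin{equation}\label{cons}
\int m''^2\,d\nuP=2\zeta_*A,\qquad \Gamma''(q_++)=-2\be^4(1-\zeta_*)A,\qquad \EE U_s=\int_s^1\zeta_r\,dr\quad(s\le q_+).
\end{equation}
Finally put $\mathsf F(s)=\frac{\be^2}4(1-s^2)+\EE f(X_s)$ for $s\ge q_+$. With $I=\int_0^{q_+}s\zeta_s\,ds$, It\^o's formula yields
\[
\EE\Phi(q_+,X_{q_+})=\Phi(0,h)+\tfrac{\be^2}2I,\qquad \EE[(X_{q_+}-h)M_{q_+}]=\be^2\big(2I+q_+(1-q_+)\big).
\]
These identities and one more application of It\^o's formula give
\begin{equation}\label{FF}
\mathsf F(q_+)=F,\qquad \mathsf F'(s)=\tfrac{\be^2}2(\Gamma(s)-s).
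\end{equation}

\section{A REM in the SK model: definitions, and main results.}\label{sec3}

``With high probability'' means with probability tending to one as $N\to\infty$. We denote by $W_2$ the quadratic Wasserstein distance. Let $\mathcal N_\iota$ be the number of TAP solutions with $\kappa(x)>0$ and $W_2(l_x,\nuP)\le\iota$.

\begin{teor}[The threshold]\label{teo1}\leavevmode
\begin{itemize}
\item[a)] If $\alpha>1$, then for every $\iota>0$ there is $\Theta>0$ such that $\mathcal N_\iota\ge e^{\Theta N}$ with high probability.
\item[b)] If $\alpha<1$, then $N^{-1}\log(1+\mathcal N_\iota)\to0$ in probability for all small $\iota>0$.
\end{itemize}
\end{teor}

Part a) follows from a more precise statement. We write $a\pm\iota$ for a number in $[a-\iota,a+\iota]$.

\begin{teor}[A REM near equilibrium]\label{teo2}
Let $\alpha>1$ and $\iota\in(0,1)$. For every sufficiently small $\ve>0$ there is $c_0>0$ such that, with high probability, there is a set $\mathcal S$ of TAP solutions with the following properties. Put $v=(12\ve/(\zeta_*^2A))^{1/3}$.
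\begin{itemize}
\item[i)] $|\mathcal S|\ge\exp\{N(1-\iota)\,\zeta_*\ve/2\}$.
\item[ii)] Every $x\in\mathcal S$ satisfies $W_2(l_x,\nuP)\le\iota$, $\|DT(x)^{-1}\|\le1/c_0$, and
\[
f_{\rm TAP}(x)=F-(1\pm\iota)\ve,\qquad \kappa(x)=(1\pm\iota)\,4\be^2\sqrt{\frac{1-\zeta_*}{\zeta_*}\,A'\ve}\,.
\]
\item[iii)] Every $x\in\mathcal S$ has self-overlap $q(x)=q_+\pm\iota v$. All but a fraction $e^{-c_0N}$ of the pairs in $\mathcal S$ have overlap $\mb^1\cdot\mb^2/N=q_+-v/\be^2\pm\iota v$.
\end{itemize}
\end{teor}

The solutions in $\mathcal S$ descend from a common ancestor. We describe it by the law of a single site, and write $\EE$ for the corresponding expectation.

\begin{Def}[Ancestor]
A \emph{cavity scheme} is a random vector $\omega=(w_1,g_1,\dots,w_k,g_k)$, with a density and finite moments of all orders, such that:
\begin{itemize}
\item[$\circ$] $(g_j)$ is centered Gaussian with $\EE g_ig_j=\EE w_iw_j$;
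\item[$\circ$] $w_j$ is a function of $g_1,\dots,g_{j-1}$ and of auxiliary noise which is independent of all the $g_i$;
\item[$\circ$] the last variable $c=w_k$, called the \emph{ancestor}, takes values in $(-1,1)$.
\end{itemize}
Extend $w_j\mapsto g_j$ to a linear map $g(\cdot)$. For an orthonormal basis $(e_i)$ of $\spn(w_j)$, put
\[
\mathsf Jw=g(w)+\sum_i\EE[w\,g(e_i)]\,e_i .
\]
\end{Def}

The operator $\mathsf J$ is the single-site version of $J$; see Lemma \ref{real}.

\begin{Def}[Descendant]
Given a scheme and $q\in(0,1)$, put $b=\be^2(1-q)$ and $\bar x=h+\be\mathsf Jc-bc$. A \emph{descendant} is a random variable $x$ with conditional density $\nu_\omega$ given $\omega$, such that $\EE x^2+\EE|\log\nu_\omega(x)|<\infty$ and
\begin{equation}\label{center}
\EE[x\mid\omega]=\bar x,\qquad \EE[m\mid\omega]=c,\qquad \EE m^2=q .
\end{equation}
\end{Def}

Put $V=\be^2(q-\EE c^2)$ and normalize:
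\[
u=\frac{x-\bar x}{\sqrt V},\qquad t=\frac{\be(m-c)}{\sqrt V},\qquad t'=\frac{dt}{du}=\be m',\qquad \chi=\EE t'=\frac b\be .
\]
Thus $\EE t^2=1$. Let $\gamma$ be the standard Gaussian density. Let $H(u\mid\omega)$ be the mean relative entropy, with respect to $\gamma$, of the conditional law of $u$ given $\omega$. The \emph{complexity} of the descendant is
\begin{equation}\label{C}
\mC=\Delta^2-H(u\mid\omega),\qquad \Delta=\tfrac12(\EE ut-\chi).
\end{equation}
If $\be\Delta<1$, the change of variables $z=u-\Delta t$ gives
\begin{equation}\label{ramer}
\mC=G(\Delta)-H(z\mid\omega),\qquad G(\Delta)=\EE\big[-\Delta t'-\log(1-\Delta t')\big]-\tfrac12\Delta^2 .
\end{equation}

A \emph{pair} is a triple $(\omega,x_1,x_2)$ in which both $(\omega,x_a)$ have the law of $(\omega,x)$, and for which $\EE u_1t_2=\EE u_2t_1$ and $\rho=\EE t_1t_2\in(-1,1)$. It is \emph{trivial} if $x_1$ and $x_2$ are independent given $\omega$. Put $\vs=\sqrt{1-\rho^2}$, $d=\EE[(u_2-\rho u_1)t_1]/\vs^2$, and
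\[
\hat t=\frac{t_2-\rho t_1}{\vs},\qquad \hat u=\frac{u_2-\rho u_1}{\vs}-\vs d\,t_1 .
\]
Both variables are orthogonal to $t_1$. The complexity of $x_2$ given $x_1$ is
\begin{equation}\label{Chat}
\hat\mC=\hat\Delta^2-H(\hat u\mid\omega,x_1),\qquad \hat\Delta=\tfrac12(\EE\hat u\hat t-\chi)=\Delta-\rho d .
\end{equation}
For the trivial pair, $\hat\mC=\mC$.

Finally let $\mathcal W=\spn(w_1,\dots,w_k,m-c)$. Define a linear map $\mJ$ on $\mathcal W$ by $\mJ w_j=\be\mathsf Jw_j-bw_j$ and $\mJ(m-c)=x-\bar x$. We call the descendant \emph{nondegenerate} if the quadratic form
\begin{equation}\label{Q}
\mQ(w,\lambda)=\EE\big[w\mJ w+2\lambda w-m'(\mJ w+\lambda)^2\big]-2\be^2(\EE mw)^2
\end{equation}
on $\mathcal W\times\mathcal W$ is nondegenerate. This form governs the outliers of the Jacobian $DT$.

\begin{prop}[From complexity to solutions]\label{propA}
Consider a nondegenerate descendant with $\EE t'^2<1$ and $\mC>0$, such that $\hat\mC<\mC$ for every nontrivial pair. For every $\iota>0$ there is $c_0>0$ such that, with high probability, there is a set of at least $e^{N(\mC-\iota)}$ TAP solutions with the following properties. Each has $\|DT^{-1}\|\le1/c_0$ and an empirical measure within $W_2$-distance $\iota$ of the law of $x$. All but a fraction $e^{-c_0N}$ of their pairs have overlap $\EE c^2\pm\iota$.
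\end{prop}

\begin{prop}[Construction of the descendants]\label{propB}
Let $\alpha>1$. For every small $v>0$ there are a scheme and a nondegenerate descendant such that, as $v\downarrow0$, the following holds.
\begin{itemize}
\item[i)] $V=v+O(v^3)$, $q=q_++O(v^{3/2})$, $\be\Delta=(\zeta_*/2+o(1))v$, and the law of $x$ tends to $\nuP$ in $W_2$.
\item[ii)] One has
\begin{align*}
1-\EE t'^2&=\Big(2\be^2\sqrt{\zeta_*(1-\zeta_*)AA'/3}+o(1)\Big)v^{3/2},\\
\tfrac{\be^2}4(1-q^2)+\EE f&=F-\big(\zeta_*^2A/12+o(1)\big)v^3 .
\end{align*}
\item[iii)] There are a set $\mB$ of values of $\omega$ and a function $L(\omega)\ge1$ with $\EE[L^4;\mB]=o(v^3)$. Off $\mB$, the conditional density of $z$ is $(1+\varphi_\omega)\gamma$, where $\|\varphi_\omega\|_{L^2(\gamma)}=o(v^{3/2})$ uniformly in $\omega$. On $\mB$, this density is at most $1$, and $|z|+|t|\le L$.
\end{itemize}
\end{prop}

By iii), $H(z\mid\omega)=o(v^3)$. Since $G(\Delta)=\frac12\Delta^2(\EE t'^2-1)+\frac13\Delta^3\EE t'^3+O(\Delta^4)$, formula \eqref{ramer} gives
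\begin{equation}\label{Cv}
\mC=\big(\tfrac13+o(1)\big)A(\be\Delta)^3=\big(\zeta_*^3A/24+o(1)\big)v^3 .
\end{equation}

\begin{prop}[Independence of the descendants]\label{propC}
For the descendants of Proposition \ref{propB} and all small $v$, every nontrivial pair has $\hat\mC<\mC$.
\end{prop}

Theorem \ref{teo2} follows at once. Choose $v$ as in its statement, and apply Proposition \ref{propA} with a tolerance much smaller than $\iota v^3$. The quantities $f_{\rm TAP}$, $\kappa$ and $q$ are Lipschitz functions of $l_x$, and $\EE c^2=q-V/\be^2$.

\subsection{The cluster vs.\ the REM approximation}
Formula \eqref{C} has the shape of the Boltzmann--Gibbs principle in \cite{KSS}: a quadratic functional of the law of the fields, minus a relative entropy. By \eqref{ramer}, the postulate of Gaussian fields is nearly correct for our cluster, with two amendments. The Gaussian variable is not the field but the field corrected by a reaction term, $x-\be\Delta m$. Moreover it is centered around the ancestor and has small variance $v$.

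The complexity $\zeta_*\ve/2$ also has a REM reading. If a parabolic complexity curve vanishes at $F$ with slope of size $\zeta_*$, and peaks at $F-\ve$, then its height is exactly $\zeta_*\ve/2$. The cavity method suggests that the \emph{total} complexity at level $F-\ve$ is asymptotically $\zeta_*\ve$. We prove neither this nor any upper bound beyond the AT line. We also do not determine the Morse index of our solutions. Theorem \ref{teo1} does not cover the line $\alpha=1$, nor solutions far from equilibrium in the AT region.

\section{Proofs.}\label{sec4}

Constants $C$ may change from line to line. In Sections \ref{s41}--\ref{s43} they depend only on $\be$ and $h$.

\subsection{The ancestor.}\label{s41}
The following is a variant of incremental message passing \cite{Mon,Sel}. Added noise makes the covariances exact, and the initial phase $[0,q_-]$ needs no separate treatment.

\begin{lem}\label{anc}
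Let $\alpha>1$ and $q_1\in(q_-,q_+)$. On an extension of the probability space of $B$ there are cavity schemes, indexed by $\delta>0$, such that
\[
\big(c,\ h+\be\mathsf Jc\big)\longrightarrow\Big(M_{q_1},\ X_{q_1}+\be^2M_{q_1}\int_{q_1}^1\zeta_s\,ds\Big)\quad\text{in }L^2\qquad(\delta\downarrow0).
\]
Each moment of $\mathsf Jc$ and of $(1-|c|)^{-1}$ is bounded uniformly in $q_1$ and in small $\delta$.
\end{lem}

\begin{proof}
Take $\delta\le\delta_0<\delta_1<\dots\le2\delta$. Put $s_0=0$ and $s_{j+1}=\Gamma(s_j)+\delta_j$, and stop at the first $n$ with $s_n>q_1$. The grid increases by at least $\delta$ at each step. It has a point in $(q_-,q_-+2\delta]$, and mesh at most $2\delta$ from there on. For $1\le j\le n$ set
\[
g_j=B_{s_j},\qquad w_j=\EE\big[M_{s_{j-1}}\mid g_1,\dots,g_{j-1}\big]+N_j .
\]
The first term of $w_j$ is a martingale in $j$. Its increment from $j$ to $j+1$ has variance at most $\Gamma(s_j)-\Gamma(s_{j-1})<s_{j+1}-s_j$. Also $M_0^2<s_1$. We may therefore choose an independent centered Gaussian walk $(N_j)$, with nondegenerate increments, such that $\EE w_iw_j=\min(s_i,s_j)=\EE g_ig_j$. Put
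\[
c^0=\EE[M_{q_1}\mid g_1,\dots,g_n],\qquad c=w_{n+1}=c^0+\delta\big(1-(c^0)^2\big)\Upsilon,
\]
with $\Upsilon$ independent and uniform on $[-1,1]$. Build $g_{n+1}$, with the required covariances, from $g_1,\dots,g_n$ and a fresh Gaussian. Each variable in the list contains fresh noise with a density, so this is a cavity scheme.

For $s\ge q_-$, $M_s$ is a function of $B$ restricted to $[q_-,s]$, and $s\mapsto M_s$ is continuous in $L^2$. Hence, as $\delta\downarrow0$, we have $\EE N_n^2\to0$, $c\to M_{q_1}$, and $w_j-M_{s_j}\to0$ in $L^2$ uniformly over $s_j\ge q_-$. Since $g(\cdot)$ is an isometry, $g(c)\to B_{q_1}$.

Use the normalized increments $w_j-w_{j-1}$, with $w_0=0$, as the first $n$ basis vectors. The last basis vector does not contribute to $\mathsf Jc$. By \eqref{ito}, $\EE[c(g_j-g_{j-1})]=\be(s_j-s_{j-1})\chi_j$, where $\chi_j$ is the average of $\mathbf 1_{s\le q_1}\EE U_s$ over $[s_{j-1},s_j]$. With $\chi_{n+1}=0$, summation by parts gives
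\[
\mathsf Jc=g(c)+\be\sum_{j\le n}(\chi_j-\chi_{j+1})\,w_j .
\]
By \eqref{cons}, the weights are nonnegative and have total mass at most $1$. Placed at the points $s_j$, they converge weakly to $\zeta_s\mathbf 1_{s\le q_1}ds+(\EE U_{q_1})\delta_{q_1}$. This gives the limit and the moment bounds for $\mathsf Jc$. Finally $1-|c|\ge(1-|c^0|)/2$. As $c^0$ is a conditional expectation of $\tanh X_1$, Jensen's inequality gives $\EE(1-|c^0|)^{-p}\le\EE e^{2p|X_1|}$.
\end{proof}

\subsection{The descendants: proof of Proposition \ref{propB}.}\label{s42}
Set
\begin{equation}\label{qq}
q=q_++\varkappa v^{3/2},\qquad \varkappa^2=\frac{\zeta_*A'}{3\be^4(1-\zeta_*)A},\qquad q_1=q-\frac v{\be^2}.
\end{equation}
For small $v$ we have $q_-<q_1<q_+<q$. By Lemma \ref{anc}, the pair $(c,\bar x)$ of the scheme converges as $\delta\downarrow0$ to the conditional expectation of $(M_q,X_q)$ given $X_{q_1}$. We first work with this limiting pair.

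\medskip\noindent\emph{Step 1: comparison with a Gaussian law.}
Reparametrize $[q_1,q]$ linearly by $r\in[0,v]$, so that $dX=\zeta_rM\,dr+dB$ and $dM=U\,dB$. All expectations in this step are conditional on $X_0$. Put
\[
D=\frac1v\int_0^vr\zeta_r\,dr=(\zeta_*/2+o(1))v,\qquad k_r=\int_r^v\zeta_{r'}\,dr'-D,\qquad \eta=\bar x-Dc .
\]
Then $\int_0^vk_r\,dr=0$ and $|k_r|\le v$. Integration by parts gives
\[
X_v-D\tanh X_v=\eta+B_v+R,\qquad R=\int_0^vk_rU_r\,dB_r .
\]
Let $\mathsf P$ be the law of $X_v$. Let $\mathsf R$ be the law of $x$ under which $g=(x-Dm-\eta)/\sqrt v$ is standard Gaussian. A \emph{test function} is a smooth $\phi$ whose derivatives of order at least one are bounded. Define $\tilde\phi$ by $\tilde\phi(x-Dm)=\phi(x)$; its derivatives are those of $\phi$ up to $O(v)$. Since $\EE|R|^p=O(v^{3p/2})$, Taylor's formula gives
\[
\mathsf P\phi-\mathsf R\phi=\EE[\tilde\phi'(\eta+B_v)R]+\tfrac12\phi''(\eta)\EE R^2+O(v^{7/2}).
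\]
The first term is $\int_0^vk_r\,a(r)\,dr$, where $a(r)=\EE[\tilde\phi''(\eta+B_v)U_r]$. By It\^o's formula, $a'(r)=\phi'''m''-\zeta_r\phi''m'^2+O(\sqrt v)$. Here and below, derivatives without an argument are evaluated at $\eta$. Since $k_r$ has mean zero,
\begin{equation}\label{PR}
\mathsf P\phi-\mathsf R\phi=-\Lambda\,m''\phi'''+K\phi''+O(v^{7/2}),\qquad \Lambda=-\int_0^vrk_r\,dr=\Big(\frac{\zeta_*}{12}+o(1)\Big)v^3 .
\end{equation}
The coefficient $K=O(v^3)$ does not depend on $\phi$. All bounds are uniform in $X_0$.

\medskip\noindent\emph{Step 2: restoring the conditional means.}
We have $\mathsf R(x-Dm)=\eta$, so it suffices to correct the mean of $m$ while keeping that of $g$. Fix bounded functions $\varphi_2$ and $\varphi_3$, even and odd respectively, with
\[
\int\varphi_2\,d\gamma=\int g\varphi_3\,d\gamma=0,\qquad \int g^2\varphi_2\,d\gamma=2,\qquad \int g^3\varphi_3\,d\gamma=6 .
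\]
Multiplying $\mathsf R$ by $1+\theta\varphi_j(g)$ preserves its mass and the mean of $g$. It changes $\mathsf R\phi$ by $\theta v^{j/2}(\phi^{(j)}+O(v))$. We define $\nu$ as follows.
\begin{itemize}
\item[$\circ$] If $|\eta|\le\sqrt v$, use $\varphi_3$ and choose $\theta$ so that $\nu m=c$. As $c=\mathsf Pm$, \eqref{PR} shows that $\theta=O(v^2)$ and $\nu\phi-\mathsf P\phi=O(v^3)$.
\item[$\circ$] If $|\eta|>\sqrt v$ and $|m''|\ge\sqrt v$, do the same with $\varphi_2$. Now $\theta v=K-\Lambda m'''+O(v^{7/2}/|m''|)$. So again $\theta=O(v^2)$, and
\[
\nu\phi-\mathsf P\phi=\Lambda\,(m''\phi'''-m'''\phi'')+O\big(v^{7/2}/|m''|\big).
\]
\item[$\circ$] The remaining sites form $\mB$. There $|\eta|\ge\frac15\log(1/v)$, so the probability of $\mB$ decays faster than any power of $v$.
\end{itemize}
On $\mB$ we use a construction which works for any $(c,\bar x)\in(-1,1)\times\R$. Let $p=(1-|c|)/4$. Mix the uniform laws on $[a-1,a+1]$ and $[a'-1,a'+1]$ with weights $1-p$ and $p$. For each $a'$, the condition $\nu m=c$ determines $a$ continuously, and $|a|\le C/p$. By the intermediate value theorem, the mean of $x$ equals $\bar x$ for some $|a'|\le C(1+|\bar x|)/p^2$; take the smallest such $a'$. The resulting density is at most $1/2$. We may take $L=Cv^{-1/2}(1+|\bar x|)/p^2$. By H\"older's inequality, the contribution of $\mB$ to the expectations below decays faster than any power of $v$.

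The law of $\eta$ tends to $\nuP$, which has a density. Averaging over $X_0$ and using bounded convergence, we get
\begin{equation}\label{shift}
\EE\phi(x)=\EE\phi(X_q)+\frac{\zeta_*v^3}{12}\int(m''\phi'''-m'''\phi'')\,d\nuP+o(v^3).
\end{equation}
The integrand equals $4m'^3(1+3m^2)$ for $\phi=m^2$, and $-m''^2/2$ for $\phi=f$. By \eqref{cons},
\[
\Gamma(q)-q=-\be^4(1-\zeta_*)A\varkappa^2v^3+o(v^3).
\]
Our choice of $\varkappa$ therefore gives $\EE m^2=q+o(v^3)$. Next, $\be^2\EE m'^2=\Gamma'(q)+O(v^3)$, and $1-\Gamma'(q)\sim2\be^4(1-\zeta_*)A\varkappa v^{3/2}$. This is the first formula in ii). The second follows from \eqref{shift}, \eqref{cons} and \eqref{FF}, because $\mathsf F(q)=F+O(v^{9/2})$.

\medskip\noindent\emph{Step 3: passing to a scheme.}
The recipe of Step 2 depends only on $(c,\bar x)$. Apply it to the scheme of Lemma \ref{anc}, and add to $\mB$ the sites where $|\theta|>C_1v^2$. Here $C_1$ is twice the constant in the bound $\theta=O(v^2)$ of Step 2. The limiting $\eta$ has no atoms, and $\theta$ is continuous in $(c,\bar x)$ in each of the first two cases. Together with the moment bounds of Lemma \ref{anc}, this shows that all the above estimates persist if $\delta=\delta(v)$ is small enough. We also arrange that $\be^2(q-\EE c^2)=v+O(v^3)$.

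It remains to make $\EE m^2=q$ exact. On the sites off $\mB$ with $1\le|\eta|\le2$, add $\theta'(\varphi_3+\theta''\varphi_2)$ to the density of $\nu$ with respect to $\mathsf R$. Choose $\theta''=O(\sqrt v)$ so that $\nu m$ is unchanged. Then $\nu m^2$ changes by
\[
\theta'v^{3/2}\big(4m'^3(1+3m^2)/m''+o(1)\big).
\]
So a choice $\theta'=\theta_0\operatorname{sign}(m'')$, with a constant $\theta_0=o(v^{3/2})$, achieves $\EE m^2=q$. This changes $\EE\phi$ only by $o(v^3)$.

Now \eqref{center} holds. Off $\mB$, the density of $g$ is $(1+o(v^{3/2}))\gamma$ uniformly. Gaussian integration by parts gives
\[
\frac{\EE[(x-\bar x)(m-c)]}V=\EE\frac{m'}{1-Dm'}+\frac D{\be^2}+o(v^{3/2})=\EE m'+\frac{2D}{\be^2}+o(v^{3/2}).
\]
Hence $\be\Delta=D+o(v^{3/2})$. Off $\mB$ we thus have $z=g+\epsilon(g)$, where $|\epsilon(g)|/(1+|g|)$ and $|\epsilon'(g)|$ are uniformly $o(v^{3/2})$. This proves i) and iii).

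\medskip\noindent\emph{Step 4: nondegeneracy.}
Let $\mathcal O$ be a bounded set of values of $\omega$, disjoint from $\mB$ and of positive probability. Consider bounded functions $\varrho(\omega,x)$, supported in $\mathcal O\times[-1,1]$, with
\[
\EE[\varrho\mid\omega]=\EE[\varrho x\mid\omega]=\EE[\varrho m\mid\omega]=0,\qquad \EE\varrho m^2=\EE\varrho xm=0 .
\]
For small $\theta$, multiplication of $\nu_\omega$ by $1+\theta\varrho$ preserves \eqref{center}, $\Delta$, and i)--iii). In \eqref{Q} it affects only the term $\EE m'\psi^2$, where $\psi=\mJ w+\lambda$. The map $(w,\lambda)\mapsto\psi$ is an isomorphism onto the span of the $2k+2$ variables $\omega$, $m-c$, $x-\bar x$.

We claim that $\psi\mapsto\EE[\varrho m'\psi^2]$ can be any quadratic form. Otherwise, by duality, there are a nonzero homogeneous quadratic polynomial $P$ and constants $a_1,a_2$ such that
\[
m'\,P(\omega,m-c,x-\bar x)-a_1m^2-a_2xm\in\spn(1,x,m)\qquad\text{for a.e. }\omega\in\mathcal O .
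\]
The monomials $x^im^j$ are linearly independent on any interval, and $m'=1-m^2$. So for these $\omega$, $P$ does not depend on its last two arguments and equals $-a_1$. As $\omega$ has a density, $P=0$, a contradiction. Choose $\varrho$ so that the form is positive definite. Then $\mQ$ is nondegenerate for all small $\theta\ne0$. \qed

\subsection{Pairs of descendants: proof of Proposition \ref{propC}.}\label{s43}
Consider a sequence $v\downarrow0$ and pairs with $\hat\mC\ge\mC$. We show that they are eventually trivial. Put $\hat z=\hat u-\hat\Delta\hat t$, so that
\begin{equation}\label{zhat}
\vs\hat z=z_2+\rho d\,t_2-\rho z_1-d\,t_1 .
\end{equation}
Given $(\omega,x_1)$, we have $d\hat t/d\hat u=t_2'$. As in \eqref{ramer}, if $\be\hat\Delta<1$ then
\begin{equation}\label{ramer2}
\hat\mC=G(\hat\Delta)-\hat H,\qquad \hat H=H(\hat z\mid\omega,x_1).
\end{equation}
We write $\|\cdot\|$ for the $L^2$ norm.

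\medskip\noindent\emph{Step 1: $0<\hat\Delta=o(1)$.}
With $s=\|\hat u\|$ we have $H(\hat u\mid\omega,x_1)\ge\frac12(s^2-1)-\log s$ and $|\hat\Delta|\le(s+\be)/2$. Since $\hat\mC>0$, $\hat\Delta$ is bounded. If $\hat\Delta\le0$, then $\hat\mC\le G(\hat\Delta)\le\frac12\hat\Delta^2(\EE t'^2-1)\le0$. So $\hat\Delta>0$.

Given $(\omega,x_1)$, consider the planar curve $\hat u\mapsto Y=(\hat z,\hat\Delta\hat t)$. Its speed is $|Y'|=\sqrt{1-2y+2y^2}$ with $y=\hat\Delta t_2'$, and $|Y''|\le C\sqrt v$. Its coordinates add up to $\hat u$. So if $\hat u_0$ minimizes $|Y|$, then $|Y(\hat u)|\ge|\hat u-\hat u_0|/(2\sqrt2)$. By dominated convergence and comparison with a straight line,
\[
\frac1{\sqrt{2\pi}}\int e^{-|Y|^2/2}\,|Y'|\,d\hat u\le1+o(1)
\]
uniformly in $(\omega,x_1)$. Moreover $\frac12\EE\hat u^2-\hat\Delta^2=\frac12\EE|Y|^2+\EE y$. The Gibbs variational inequality now gives
\[
\hat\mC\le-\EE\big[y+\tfrac12\log(1-2y+2y^2)\big]+o(1).
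\]
The bracket is strictly positive for $y>0$, because $e^{-2y}<1-2y+2y^2$. Since the law of $x_2$ tends to $\nuP$, this forces $\hat\Delta\to0$. By \eqref{ramer2},
\begin{equation}\label{Hsmall}
\hat H\le G(\hat\Delta)\le C\hat\Delta^3 .
\end{equation}

\medskip\noindent\emph{Step 2: $\rho\to0$, $d\to0$ and $\hat\Delta/\Delta\to1$.}
By Talagrand's transport inequality \cite{Tal2}, on an extended space there is a standard Gaussian $g$, independent of $(\omega,x_1)$, with $\|\hat z-g\|^2\le2\hat H$. Given $(\omega,x_1)$, write $\hat t=\psi(\hat z)$. Then
\[
\psi'=\frac{t_2'}{1-\hat\Delta t_2'},\qquad \psi''=\frac{\vs\be\sqrt V\,m''(x_2)}{(1-\hat\Delta t_2')^3},\qquad |\psi'''|\le Cv .
\]
Expansion in Hermite polynomials shows that $\operatorname{Var}\psi(g)\ge\EE\psi'(g)^2-\frac12\EE\psi''(g)^2$. Apply this conditionally on $(\omega,x_1)$, and then replace $g$ by $\hat z$ on both sides. We obtain
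\[
1=\EE\hat t^2\ge\EE t'^2+2\hat\Delta\,\EE t'^3-\tfrac12\vs^2\be^2V\,\EE m''^2-o(v)-C\hat H^{1/2}.
\]
Here $\EE t'^2=1+o(v)$ and $\EE t'^3\to\be^3A$. By \eqref{cons}, $\frac12\be^2V\EE m''^2=(2\be^3A+o(1))\Delta$. With \eqref{Hsmall} we find $\hat\Delta\le(\vs^2+o(1))\Delta$. On the other hand, $G(\hat\Delta)\ge\mC$ and \eqref{Cv} give $\hat\Delta\ge(1-o(1))\Delta$. Therefore $\rho\to0$ and $\hat\Delta/\Delta\to1$.

In particular $d$ is bounded, and \eqref{zhat} reads $\vs\hat z+d\,t_1=z_2+o(1)$ in $L^2$. The two terms on the left are orthogonal, and $\|\hat z\|,\|z_2\|\to1$. Hence $d\to0$. Also $G'(\Delta)=\Delta\big(\EE[t'^2/(1-\Delta t')]-1\big)$, so the mean value theorem gives
\begin{equation}\label{Gdiff}
G(\hat\Delta)-G(\Delta)=-(\be^3A+o(1))\,\Delta^2\rho d .
\end{equation}

\medskip\noindent\emph{Step 3: the local estimate.}
Given $\omega$, regard $t$ as a function of $z$, and denote $z$-derivatives by dots. Then $\dot t=O(1)$, $\ddot t=O(\sqrt v)$ and $\dddot t=O(v)$. With $\hat z$ as in \eqref{zhat}, put
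\[
k(z_1,z_2)=\frac{\gamma(\hat z)}{\vs\,\gamma(z_2)}\big(1+\rho d\,\dot t(z_2)\big).
\]
For each $z_1$, $k\,\gamma(z_2)$ is the density of $z_2$ under which $\hat z$ is standard Gaussian. Let $I$ be the conditional mutual information of $x_1$ and $x_2$ given $\omega$. By \eqref{ramer} and \eqref{ramer2},
\begin{equation}\label{exact}
\hat\mC-\mC=G(\hat\Delta)-G(\Delta)-I+\EE\log k .
\end{equation}
Since $\EE[t_1(t_2-\rho t_1)]=0$, the Gibbs variational inequality gives, for every real $\lambda$,
\begin{equation}\label{dual}
-I+\EE\log k\le\EE\log Z_\omega,\qquad Z_\omega(\rho,d,\lambda)=\iint k\,e^{\lambda t_1(t_2-\rho t_1)}\,d\nu_\omega\,d\nu_\omega .
\end{equation}
We estimate $Z_\omega$ for $(\rho,d,\lambda)$ near $0$.

On $\mB$, the logarithm of the integrand is
\[
\rho z_1z_2+d\,t_1z_2+\lambda t_1t_2+O\big(L^2(\rho^2+d^2+\lambda^2)\big).
\]
The first three terms are centered under $\nu_\omega\otimes\nu_\omega$ by \eqref{center}. Hoeffding's lemma gives $\log Z_\omega\le CL^4(\rho^2+d^2+\lambda^2)$. So $\mB$ contributes $o(v^3)(\rho^2+d^2+\lambda^2)$ to \eqref{dual}.

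Now fix $\omega\notin\mB$. Write $\varphi=\varphi_\omega$ and $\epsilon=\|\varphi\|_{L^2(\gamma)}$. By \eqref{center}, $\varphi$ is orthogonal to $1$ and $z$ in $L^2(\gamma)$. Let $a_n$ be the coefficients of $t$ in the orthonormal Hermite basis $(\mathsf h_n)$. Then $a_0=O(\epsilon)$, $a_2^2=O(v)$ and $\sum_{n\ge3}na_n^2=O(v^2)$. By i) and \eqref{cons},
\begin{equation}\label{an}
\EE[a_1^3;\mB^c]=\be^3A+o(1),\qquad \EE[a_2^2;\mB^c]=(\be^2\zeta_*A+o(1))\,v .
\end{equation}
We have $|t|\le C(1+|z|)$. Hence the integrand in \eqref{dual}, and its derivatives in $(\rho,d,\lambda)$ up to order two, are bounded in $L^2(\gamma\otimes\gamma)$ near the origin. In particular,
\[
\log Z_\omega\le Z_\omega(\rho,d,0)-1+\lambda\mu_\omega+C\lambda^2,\qquad \mu_\omega=\iint k\,t_1(t_2-\rho t_1)\,d\nu_\omega\,d\nu_\omega .
\]

Since $k$ integrates to one against $\gamma(z_2)$,
\[
Z_\omega(\rho,d,0)-1=\iint k\,\varphi(z_2)\,d\gamma\,d\gamma+\iint k\,\varphi(z_1)\varphi(z_2)\,d\gamma\,d\gamma .
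\]
We have $k=1+\rho z_1z_2+d\,t_1z_2+O(\rho^2+d^2)$ in $L^2$. So the second integral is $O(\epsilon^2(\rho^2+d^2))$. The first integral vanishes at $d=0$. Under $k\,\gamma\otimes\gamma$, the variable $z_2+\rho d\,t(z_2)-d\,t(z_1)$ is a standard Gaussian with correlation $\rho$ to $z_1$. By Mehler's formula, the $d$-derivative of the first integral at $d=0$ is
\[
\sum_{n\ge0}(\rho^n-\rho)\,a_n\sqrt{n+1}\int\varphi\,\mathsf h_{n+1}\,d\gamma .
\]
The terms $n=0,1$ vanish, so this is $O(|\rho|\sqrt v\,\epsilon)$. The second $d$-derivative is $O(\epsilon)$. As $\epsilon=o(v^{3/2})$, we conclude that
\begin{equation}\label{Z0}
Z_\omega(\rho,d,0)-1=o(v)\,(v^2\rho^2+d^2).
\end{equation}

Next consider $\mu_\omega$ as a function of $(\rho,d)$. It vanishes at the origin. At $d=0$, its $\rho$-derivative differs by $O(\epsilon)$ from that of $\sum_n(\rho^n-\rho)a_n^2$. So this derivative is $-a_2^2+o(v)$. Its $d$-derivative is $a_1^3+o(1)$. By \eqref{an},
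\begin{equation}\label{mu}
\bar\mu:=\EE[\mu_\omega;\mB^c]=(\be^3A+o(1))\,d-(\be^2\zeta_*A+o(1))\,v\rho .
\end{equation}

Choose $\lambda=-\bar\mu/C'$ with a large constant $C'$, and put $r=v\rho$. From \eqref{Gdiff}--\eqref{mu} we obtain constants $c_1,c_2>0$ such that
\[
0\le\hat\mC-\mC\le-c_1\,v\,rd-c_2\,\bar\mu^2+o(v)\,(r^2+d^2).
\]
Suppose that $(r,d)\ne0$ along a subsequence. Divide by $r^2+d^2$. The term $\bar\mu^2$ forces $d/r\to\zeta_*/\be$. But then $rd/(r^2+d^2)$ has a positive limit, and the right-hand side is eventually negative. Hence $\rho=d=0$ for small $v$. Then $k\equiv1$, and \eqref{exact} gives $I=0$. The pair is trivial. \qed

\subsection{From complexity to solutions: proof of Proposition \ref{propA}.}\label{s44}
The descendant is now fixed, constants may depend on it, and $o(\cdot)$ refers to $N\to\infty$. Add to $J$ an independent Gaussian diagonal of variance $2/N$. The result is a GOE matrix $W$, with $\|W-J\|=o(1)$ with high probability. Until the last step, $T$ denotes the map \eqref{tap} with $W$ in place of $J$. Boldface denotes the vector obtained by evaluating a single-site variable at each site.

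We begin with Bolthausen's conditioning argument \cite{Bol}.

\begin{lem}\label{real}
On an extended probability space there are independent copies $\omega_1,\dots,\omega_N$ of $\omega$ and a $\sigma$-field $\mF$ with the following properties. Let $\Pi$ be the orthogonal projection on $E=\spn(\mathbf w_1,\dots,\mathbf w_k)$. The $\omega_i$ and $W\Pi$ are $\mF$-measurable. Given $\mF$, the compression of $W$ to $E^\perp$ is a GOE matrix on that space, with the same variance of the entries. Finally, $|W\mathbf w_j-((\mathsf Jw_j)(\omega_i))_i|=o(\sqrt N)$ in probability.
\end{lem}

\begin{proof}
Reveal the auxiliary noise and proceed by induction. Let $(e_j)$ be the Gram--Schmidt basis of $(w_j)$. After $j-1$ steps $\mathbf w_j$ is known. Let $\mathbf e$ be its unit Gram--Schmidt vector, and reveal $W\mathbf e$. Given the past, the projection of $\sqrt N\,W\mathbf e$ orthogonal to $\mathbf w_1,\dots,\mathbf w_j$ is standard Gaussian. Complete it by fresh noise to a standard Gaussian vector of $\R^N$, and declare this vector to be the sample of $g(e_j)$. We have $\mathbf e\cdot W\mathbf e=o(1)$. The components of $W\mathbf e$ along the earlier vectors are known by the symmetry of $W$. By the law of large numbers they converge to $\EE[e_j\,g(e_i)]$, $i<j$. This is the formula for $\mathsf Je_j$. The remaining block of $W$ is independent of what has been revealed.
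\end{proof}

From now on we condition on $\mF$ and work on an $\mF$-event of high probability. Put $\mathbb Q=\bigotimes_i\nu_{\omega_i}$ and $\mathfrak h=-\EE\log\nu_\omega(x)$. Let $\mA$ be the set of $x\in\R^N$ with two properties. First, $N^{-1}\sum_i\delta_{(\omega_i,x_i)}$ is within $W_2$-distance $\epsilon_N$ of the law of $(\omega,x)$. Second, $|N^{-1}\log\mathbb Q(x)+\mathfrak h|\le\epsilon_N$. If $\epsilon_N\to0$ slowly enough, then $\mathbb Q(\mA)\to1$. So $\mA$ has volume $e^{N\mathfrak h+o(N)}$.

For $x\in\mA$ put $\nb=\Pi^\perp\mb$. By \eqref{center}, $\mathbf u$ and $\mathbf t$ are asymptotically orthogonal to $E$ and to $WE$. Therefore $\be\nb=\sqrt V\,\mathbf t+o(\sqrt N)$, and
\begin{equation}\label{Tx}
T(x)=\sqrt V(\mathbf u+\chi\mathbf t)-\be W\nb+o(\sqrt N),\qquad \Pi T(x)=o(\sqrt N).
\end{equation}
The errors are $\mF$-measurable and uniform on $\mA$. The Gaussian vector $\be\Pi^\perp W\nb$ has covariance $\be^2(|\nb|^2+\nb\nb^\top)/N$ on $E^\perp$. Hence the density of $\Pi^\perp T(x)$, at any point of the unit ball, is $e^{o(N)}$ times the $N$-th power of
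\begin{equation}\label{dens}
\frac{\exp\big(-\frac12\EE(u+\chi t)^2+\frac14(\EE ut+\chi)^2\big)}{\sqrt{2\pi V}}=\frac{\exp\big(-\frac12\EE u^2+\Delta^2-\ell\big)}{\sqrt{2\pi V}},\qquad \ell=\frac{\chi^2}2 .
\end{equation}

Given constants $r,R>0$, call $x\in\mA$ \emph{robust} if $\|W\|\le R$ and the following holds on the ball $B_x$ of radius $r\sqrt N$ around $x$:
\begin{equation}\label{rob}
|T(x^1)-T(x^2)|\ge r|x^1-x^2|\quad\text{on }B_x,\qquad |\det DT|\ge e^{N(\ell-\epsilon_N')}\quad\text{on }B_x\cap\mA .
\end{equation}

\begin{lem}\label{robust}
There are $r,R>0$ and $\epsilon_N'\to0$ such that, given $\Pi^\perp T(x)=y$, the point $x$ is robust with probability $1-o(1)$, uniformly in $x\in\mA$ and $|y|\le1$.
\end{lem}

\begin{proof}
Under this conditioning $W$ is deterministic on $E'=E+\R\nb$. By Lemma \ref{real} and \eqref{Tx}, $\be W-b$ acts there as $\mJ$ does on $\mathcal W$, up to $o(1)$. We write $\mJ=\be W-b$ also for the matrix. On $E'^\perp$, the compression of $W$ agrees with that of a full GOE matrix $W_0$. Thus $W-W_0$ has bounded rank and, with high probability, bounded norm. This gives $R$.

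Put $\mathsf K=2\be^2\mb\mb^\top/N$ and $\mathsf L(S)=I-(\mJ+\mathsf K)S$. For $x^1,x^2\in B_x$, let $S$ be the diagonal matrix of difference quotients of $\tanh$. Then $T(x^1)-T(x^2)$ is the image of $x^1-x^2$ under a matrix within distance $Cr+o(1)$ of $\mathsf L(S)$. Moreover $S$ belongs to
\[
\mathcal D_r=\Big\{S\text{ diagonal}:\ 0\le S\le I,\ \ \frac1N\sum_i\big(S_{ii}-m'(x_i)\big)^2\le4r^2\Big\}.
\]
We claim that there is $\sigma>0$, independent of small $r$, such that for each $S\in\mathcal D_r$ the least singular value of $\mathsf L(S)$ exceeds $\sigma$ with high probability.

Granting the claim, Gaussian concentration bounds the probability of a value below $\sigma/2$ by $e^{-c_1N}$, with $c_1$ independent of $r$. For fixed $\epsilon>0$, at most $4r^2N/\epsilon^2$ entries of $S\in\mathcal D_r$ differ from $m'(x_i)$ by more than $\epsilon$. So $\mathcal D_r$ has an $\epsilon$-net in operator norm of size $e^{o_r(1)N}$, where $o_r(1)\to0$ as $r\to0$. A union bound gives the first part of \eqref{rob} for small $r$. All singular values of $DT$ on $B_x$ are then at least $r$. So Lemma \ref{rmt} ii), applied to $W_0$, gives the second part.

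We turn to the claim. We may replace $b$ by $\be^2\tr S/N$, and increase the entries of $S$ to at least a fixed small $s_0>0$. This changes $\mathsf L(S)$ by $O(r+s_0)+o(1)$, and the constants below do not depend on $r$ or $s_0$. Put $Y=b-\be W_0$ and $\mathsf G=(S^{-1}+Y)^{-1}$. Since $\EE t'^2<1$, Lemma \ref{rmt} i) applies. It gives $\|\mathsf G\|\le C$ and, when tested against deterministic unit vectors,
\begin{equation}\label{iso}
\begin{gathered}
\mathsf G\approx S,\qquad Y\approx b,\qquad \mathsf GY=I-\mathsf GS^{-1}\approx0,\\
Y\mathsf GY=Y-S^{-1}+S^{-1}\mathsf GS^{-1}\approx b .
\end{gathered}
\end{equation}
Suppose $\mathsf L(S)a=a'$. Write $Sa=w+w_\perp$ with $w\in E'$ and $w_\perp\perp E'$. The matrix $\mJ+Y=\be(W-W_0)$ maps $E'^\perp$ into $E'$, and $\mb\in E'$. So $\lambda=(\mJ+Y)w_\perp+\mathsf Kw$ lies in $E'$. With $\psi=\mJ w+\lambda$, the equation becomes
\[
Sa=\mathsf G\,(a'+\psi+Yw).
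\]
Let $\Pi'$ be the projection on $E'$. Apply $\Pi'$, $\Pi'\mJ$ and $\Pi'Y$ to this identity, and use \eqref{iso}. Up to errors $C|a'|+o(1)(|w|+|\lambda|)$, we get
\[
w=\Pi'S\psi,\qquad \Pi'\mJ(w+w_\perp)=\Pi'\mJ S\psi,\qquad \Pi'Yw_\perp=0 .
\]
The last two relations give $\lambda+\Pi'\mJ w-\mathsf Kw-\Pi'\mJ S\psi=0$, up to the same errors. Together with the first, this says that the form
\[
(w,\lambda)\mapsto w\cdot(\mJ-\mathsf K)w+2\lambda\cdot w-\psi\cdot S\psi
\]
has a gradient of that size. By the definition of $\mA$ and uniform integrability, this form is close to $\mQ$ when $r$ and $s_0$ are small. Nondegeneracy yields $|w|+|\lambda|\le C|a'|$. Hence $|Sa|\le C|a'|$, and so $|a|=|a'+(\mJ+\mathsf K)Sa|\le C|a'|$.
\end{proof}

\noindent\emph{First moment.}
Let $\mathcal K$ be the uniform density on the unit ball of $E^\perp$. Define the random measure
\[
\mathsf M(dx)=e^{N\ell}\,\mathcal K\big(\Pi^\perp T(x)\big)\,\mathbf 1\{x\in\mA\text{ is robust}\}\,dx,
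\]
and let $|\mathsf M|$ be its total mass. By \eqref{dens} and Lemma \ref{robust},
\begin{equation}\label{m1}
\E\,|\mathsf M|=e^{N\mC+o(N)} .
\end{equation}
If $x$ is robust, then $T$ is injective on $B_x$, and $|\Pi T|\le\sqrt N$ on $\mA$. The change of variables $x'\mapsto T(x')$ and \eqref{rob} give
\begin{equation}\label{ball}
\mathsf M(B_x)\le e^{o(N)} .
\end{equation}

\medskip\noindent\emph{Second moment.}
By \eqref{ball}, pairs at distance at most $r\sqrt N$ contribute at most $e^{N\mC+o(N)}$ to $\E|\mathsf M|^2$. Consider the other pairs $(x^1,x^2)$ charged by $\mathsf M\otimes\mathsf M$. By \eqref{Tx}, the symmetry of $W$ and $\|W\|\le R$,
\[
\mathbf u^1\cdot\mathbf t^2-\mathbf u^2\cdot\mathbf t^1=o(N),\qquad |\mathbf u^1\pm\mathbf u^2|\le C|\mathbf t^1\pm\mathbf t^2|+o(\sqrt N).
\]
Their joint empirical measures with $(\omega_i)$ are precompact in $W_2$. We check that every limit point is a pair in the sense of Section \ref{sec3}. The value $\rho=1$ would force $u_1=u_2$, which the distance excludes. The value $\rho=-1$ would force $\atanh(c+n)+\atanh(c-n)=2\bar x$ for $n=m-c$. The left side is strictly monotone in $|n|$ when $c\ne0$. This is impossible, because $\omega$ and $\nu_\omega$ have densities. By compactness, $|\rho|\le1-r'$ for some $r'>0$.

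Condition on $W\nb^1$. The compression of $W$ to $(E+\R\nb^1)^\perp$ is again GOE. The computation \eqref{dens} applies to it, with $(u,t,V)$ replaced by $(\hat u,\hat t,\vs^2V)$. The one remaining coordinate of $\Pi^\perp T(x^2)$ is determined. It costs at most a factor $N$, the ratio of the volumes of unit balls in consecutive dimensions.

The resulting exponent is a continuous function of the cross moments of $(u,t)$. Cover their range by finitely many small boxes. On $\mA^2$, Lebesgue measure is $e^{2N\mathfrak h+o(N)}\mathbb Q\otimes\mathbb Q$. Apply Sanov's upper bound to the i.i.d.\ triples $(\omega_i,x_i^1,x_i^2)$, and then Markov's inequality in $(\omega_i)$. The rate is the conditional mutual information $I$. Now $\mathfrak h-I$ is the conditional entropy of $x_2$ given $(\omega,x_1)$. So a pair contributes the exponent $\mC+\hat\mC$.

On the compact set of pairs with $|\rho|\le1-r'$, the functional $\hat\mC$ is upper semicontinuous. By assumption its only maximizer is the trivial pair. Call $(x^1,x^2)$ \emph{atypical} if $|\mb^1\cdot\mb^2/N-\EE c^2|\ge\iota/2$. In the limit this overlap is $\EE c^2+\rho V/\be^2$. Using $\mC>0$ for the close pairs, we obtain $c_1>0$ such that
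\begin{equation}\label{m2}
\E\,|\mathsf M|^2\le e^{2N\mC+o(N)},\qquad \E\,\mathsf M\otimes\mathsf M(\text{atypical})\le e^{N(2\mC-4c_1)} .
\end{equation}

\medskip\noindent\emph{Conclusion.}
By \eqref{m1}, \eqref{m2} and the Paley--Zygmund and Markov inequalities, the following event $\mathcal E$ has conditional probability at least $e^{-o(N)}$: the mass $|\mathsf M|$ is at least $e^{N\mC-o(N)}$, and atypical pairs carry at most a fraction $e^{-3c_1N}$ of $\mathsf M\otimes\mathsf M$. We may assume $\iota<\mC$. On $\mathcal E$, sample $e^{N(\mC-\iota/2)}$ independent points from $\mathsf M/|\mathsf M|$. Delete those which lie within $r\sqrt N$ of another one. By \eqref{ball}, the expected deleted fraction is exponentially small. So on $\mathcal E$ there are at least $e^{N(\mC-\iota)}$ robust points, separated by $r\sqrt N$ and with $|T(x)|=o(\sqrt N)$, among which the fraction of atypical pairs is at most $e^{-c_1N}$.

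Fix a small $\epsilon>0$. Since $\mathcal E$ has probability at least $e^{-o(N)}$, Gaussian isoperimetry shows that with high probability $W$ is within Frobenius distance $\epsilon/2$ of a matrix $W'$ in $\mathcal E$. Then $\|J-W'\|\le\epsilon$. Let $x$ be one of the above points for $W'$, and let $T$ denote again the map \eqref{tap} for $J$. It satisfies $|T(x)|\le2\be\epsilon\sqrt N$, and it expands distances on $B_x$ by the factor $r-\be\epsilon\ge r/2$. By invariance of domain, $T(B_x)$ contains the ball of radius $r^2\sqrt N/2$ around $T(x)$. So for small $\epsilon$, $T$ has a zero within distance $4\be\epsilon\sqrt N/r$ of $x$, and there $\|DT^{-1}\|\le2/r$. For small $\epsilon$ these zeros are distinct. Their empirical measures and overlaps differ from those of the original points by less than $\iota/2$. \qed

\subsection{The AT region: proof of Theorem \ref{teo1} b).}
Suppose first that $h=0$, so that $\be<1$ and $\nuP=\delta_0$. Then
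\[
T(x)\cdot\mb\ge Nq(x)\big(1+\be^2(1-q(x))-\be\|J\|\big).
\]
Since $\|J\|\to2$, with high probability $x=0$ is the only solution with small $q(x)$.

Let $h\ne0$. By P1), $\nuP$ is Gaussian with mean $h$ and variance $\be^2q_{\rm RS}>0$. For $x$ with $W_2(l_x,\nuP)\le\iota$, define $V,u,t,\chi,\Delta,G$ as in Section \ref{sec3}, with $c=0$, $\bar x=h$, and averages taken under $l_x$. At $\nuP$ we have $\Delta=0$ by Gaussian integration by parts, and $\EE t'^2=\alpha<1$. So for small $\iota$, Plefka's margin is bounded below and
\[
G(\Delta)\le\frac{\Delta^2}2\Big(\frac{\EE t'^2}{1-\be|\Delta|}-1\Big)\le0 .
\]
By Lemma \ref{rmt} ii), there is an event $\mathcal G$ of high probability on which $|\det DT(x)|\le e^{N\chi^2/2+o(N)}$ for all such $x$. The covariance of $J\mb$ differs from that of $W\mb$ by at most $2/N$ in norm. So the density of $T(x)$ at $0$ is given by \eqref{dens} up to a factor $e^{o(N)}$. The Kac--Rice formula \cite{AW} and the identity behind \eqref{ramer} give
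\[
\E[\mathcal N_\iota;\mathcal G]\le e^{o(N)}\int_{W_2(l_x,\nuP)\le\iota}e^{NG(\Delta)}\prod_{i\le N}\frac{\gamma(u_i-\Delta t_i)\,(1-\Delta t_i')}{\sqrt V}\,dx .
\]
Split the domain into polynomially many cells on which $V$ and $\Delta$ vary by at most $1/N$. On each cell, the product is at most a constant multiple of a probability density in $x$. Hence $\E[\mathcal N_\iota;\mathcal G]\le e^{o(N)}$, and Markov's inequality concludes the proof. \qed

\appendix
\section{The deformed GOE under Plefka's criterion.}

The value of the determinant below is due to Bray and Moore \cite{BM}; see \cite{FMM,BCG} for proofs. We need it uniformly in the diagonal. Write $\sigma_i$ for singular values.

\begin{lem}\label{rmt}
Let $W$ be a GOE matrix and $\kappa\in(0,1)$. Consider diagonal matrices $0\le S\le I$ with $\be^2\tr S^2/N\le1-\kappa$. Put $b_S=\be^2\tr S/N$ and $Y=b_S-\be W$.
\begin{itemize}
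\item[i)] Let $S$ be deterministic with $S\ge s_0>0$. With high probability, $S^{-1}+Y\ge\kappa^2/5$. For deterministic unit vectors $a,a'$, one has $a\cdot((S^{-1}+Y)^{-1}-S)a'\to0$ in probability. Both statements are uniform in $S,a,a'$.
\item[ii)] For all small $r>0$, with high probability and simultaneously for all $S$,
\[
\frac1N\sum_i\log\max\big(\sigma_i(I+YS),r\big)=\frac{b_S^2}{2\be^2}+o(1).
\]
This remains true if one adds to $I+YS$ a matrix of bounded rank and norm, and a matrix of norm $o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathbf g$ be a standard Gaussian vector and $\theta=\kappa/2$. The Sudakov--Fernique inequality and completion of the square give
\begin{align*}
\E\max_{|a|=1}\big[-a\cdot(S^{-1}+Y)a\big]&\le\E\max_{a\in\R^N}\Big[\frac{2\be\,\mathbf g\cdot a}{\sqrt N}-a\cdot(S^{-1}-\theta)a\Big]-b_S-\theta\\
&=\theta\Big(\frac{\be^2}N\sum_i\frac{S_{ii}^2}{1-\theta S_{ii}}-1\Big)\le-\frac{\kappa^2}4 .
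\end{align*}
Gaussian concentration yields the gap. Outside the spectrum, the resolvent is approximated in the stated weak sense by $(S^{-1}+b_S-\be^2\mathsf g)^{-1}$, where $\mathsf g$ is the smallest solution of Pastur's equation
\[
\mathsf g=\frac1N\tr\,(S^{-1}+b_S-\be^2\mathsf g)^{-1};
\]
see \cite{Pas,KY}. The right side is convex in $\mathsf g$. It has the fixed point $\tr S/N$, with slope at most $1-\kappa$. So this is the smallest solution, which proves i).

For ii), first fix $S\ge s_0$. Apply i) with $\lambda\be$ in place of $\be$, for $\lambda\in(0,1]$. We obtain
\[
\frac d{d\lambda}\,\frac1N\log\det\big(S^{-1}+\lambda^2b_S-\lambda\be W\big)=\frac{\lambda b_S^2}{\be^2}+o(1).
\]
Integration gives $N^{-1}\log\det(I+YS)=b_S^2/(2\be^2)+o(1)$. Moreover $(I+YS)^{-1}=I-Y(S^{-1}+Y)^{-1}$ is bounded independently of $s_0$. This proves the formula for fixed $S$ and small $r$, and by continuity also without the restriction $S\ge s_0$.

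The left side of the formula is an $O(N^{-1/2})$-Lipschitz function of $W$ in Frobenius norm. So deviations of fixed size have probability at most $e^{-c_1N^2}$. A net of the matrices $S$ in operator norm has only $e^{CN}$ points, which gives the uniformity. The last assertion follows from interlacing and from the Lipschitz continuity of $\log\max(\cdot,r)$.
\end{proof}

\end{document}
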